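# Function values and Fourier coefficients for learning in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which observations should be made to learn a function in a translation invariant Banach space of continuous functions on a compact abelian group. The error is measured in $L^2$. Suppose that the best $m$ linear observations give error $O(m^{-\alpha})$ with $\alpha>3/2$. We prove that minimal norm interpolation of $m$ function values together with $m$ Fourier coefficients, chosen for the space, gives error $O(m^{-\alpha}\log^3m)$. Either kind of observation alone can lose a factor $m^{1/2}$. We also show that the number $3/2$ cannot be lowered. For each $1<\alpha<3/2$ there is a space of periodic functions of one variable in which, for infinitely many $m$, every such choice loses a power of $m$.

## 1 Introduction

Minimal norm interpolation and regularization learn a function $f$ in a Banach space $\mathcal X$ from data $L_j(f)$, $j\in\mathbb Z_m:=\{0,\dots,m-1\}$. Micchelli and Pontil [12] described the solutions of these problems for arbitrary continuous linear functionals. One of their reasons for this generality was the problem of choosing the best $m$ observations, and they singled out the choice between the values and the Fourier coefficients of a periodic function. We study this problem in all translation invariant spaces at once.

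In a Hilbert space the answer is known. Fourier coefficients are optimal for $L^2$ approximation, and function values attain the same rate $m^{-\alpha}$ whenever $\alpha>1/2$, see [10, 6]. In Banach spaces these results compare function values with the best *linear* method, which can be worse than the best nonlinear one by a factor $m^{1/2}$. This loss does occur: for function values in Sobolev spaces based on $L^1$, and for Fourier coefficients in weighted Wiener algebras. Compressed sensing has given nearly optimal results in particular scales of spaces, using function values in spaces of Wiener type [9] and Fourier coefficients in Besov spaces [19]. See [5] for a survey. We know of no earlier result of this kind for all translation invariant Banach spaces.

Our main finding is that the two kinds of observations *complement* each other. If the best $m$ linear observations give error $O(m^{-\alpha})$ with $\alpha>3/2$, then $m$ observations of each kind give $L^2$ error

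$$O(m^{-\alpha}\log^3 m). \tag{1.1}$$

No basis, smoothness or convexity property of the norm is required. It even suffices that the unit ball can be encoded by $m$ bits with $L^1$ error $O(m^{-\alpha})$.

The restriction on $\alpha$ belongs to the problem. For $1<\alpha<3/2$ and any

$$\beta>\tfrac32\left(\alpha-\tfrac12\right) \tag{1.2}$$

we construct a space on the circle in which arbitrary observations give error $O(m^{-\alpha})$, while values and coefficients together give error at least $m^{-\beta}$ for infinitely many $m$. The right hand side of (1.2) is less than $\alpha$.

Section 2 contains the definitions and an example. We prove (1.1) in section 3 and the lower bound in section 4.

## 2 Observations and minimal norm interpolation

Let $G$ be a compact abelian group with Haar probability measure and character group $\Gamma$. The main example is the circle $\mathbb T=\mathbb R/\mathbb Z$. An *invariant space* is a complex Banach space $\mathcal X$, continuously embedded in $\mathcal C(G)$, on which all translations are isometries. We denote its norm by $\|\cdot\|$ and its unit ball by $\mathcal B$. The norm of $L^q(G)$ is $\|\cdot\|_q$, and $\|\hat f\|_1:=\sum_\gamma|\hat f(\gamma)|$.

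The *radius* in $L^q$ of a family of functionals $L_j\in\mathcal X^*$ is

$$\sup\{\|f\|_q: f\in\mathcal B,\ L_j(f)=0\text{ for all }j\}.$$

No method which uses these data has smaller worst case error on $\mathcal B$, because it cannot distinguish $f$ from $-f$ when the data vanish. Conversely, a minimal norm interpolant has error at most twice the radius. If the minimum is not attained, an interpolant of nearly minimal norm serves equally well.

Let $c_m(q)$ be the infimum of the radius in $L^q$ over all families of $m$ functionals. This is the Gelfand width, see [15]. Let

$$r_m:=\inf_{|S|,|T|\le m}\ \sup\{\|f\|_2: f\in\mathcal B,\ f|_S=0,\ \hat f|_T=0\},$$

where $S\subseteq G$ and $T\subseteq\Gamma$. Clearly $c_{2m}(q)\le r_m$ for $1\le q\le2$. Finally, let $e_n$ be the infimum of the $\epsilon$ such that $2^n$ balls of radius $\epsilon$ in $L^1$ cover $\mathcal B$. Carl's inequality [2] states that, for $\alpha>0$,

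$$\sup_{n\ge0}\,(n+1)^\alpha e_n\le C_\alpha\sup_{n\ge0}\,(n+1)^\alpha c_n(1). \tag{2.3}$$

Two familiar spaces on $\mathbb T$ show that neither kind of observation suffices. For an integer $\alpha\ge2$, let $\mathcal X_1$ and $\mathcal X_2$ have the norms

$$\|f\|_1+\|f^{(\alpha)}\|_1\qquad\text{and}\qquad\sum_{\nu\in\mathbb Z}(1+|\nu|)^{\alpha-1/2}|\hat f(\nu)|.$$

Both satisfy $e_n=O(n^{-\alpha})$, the first by Jackson's theorem and (2.3), the second by [3]. Hence so does $\mathcal X_1+\mathcal X_2$, and (1.1) holds there.

Any $m$ points miss an open interval of length $1/m$. This interval supports a bump in the unit ball of $\mathcal X_1$ whose $L^2$ norm has order $m^{1/2-\alpha}$. Any $m$ frequencies miss some $|\nu|\le m$, which gives the same lower bound in $\mathcal X_2$. Thus, in the single space $\mathcal X_1+\mathcal X_2$, neither kind alone improves on $m^{1/2-\alpha}$.

## 3 Learning at fast rates: near optimality

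Throughout this section $\alpha>3/2$, and $C,c$ denote positive constants which depend only on $\alpha$. We let $g_\gamma$ be independent standard complex Gaussian variables, so that $\mathbb E|g_\gamma|^2=1$. We use Gaussian concentration, the contraction principle and the Sudakov–Fernique comparison theorem, see [11]. In Lemmas 2 and 3 we assume that

$$e_n\le(n+1)^{-\alpha},\qquad n\ge0. \tag{3.4}$$

The proof has two stages. Fourier coefficients confine the unknown function to a small ball of the Wiener algebra, and function values are then effective on that ball. We prepare for it with four lemmas.

**Lemma 1.** *Let $\Lambda$ be a set of $k$ characters and $\|\cdot\|_\circ$ a norm on a subspace of $L^1$ which contains them. If its unit ball is covered by $2^{\lfloor k/8\rfloor}$ balls of radius $\epsilon$ in $L^1$, then $g_\Lambda:=\sum_{\gamma\in\Lambda}g_\gamma\gamma$ satisfies $\mathbb E\|g_\Lambda\|_\circ\ge\sqrt k/(30\epsilon)$.*

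**Proof.** For every $h\in L^1$, symmetry gives $\mathbb E\|g_\Lambda-h\|_1\ge\mathbb E\|g_\Lambda\|_1=\sqrt{\pi k}/2$. The quantity $\|g_\Lambda-h\|_1$ is a $1$-Lipschitz function of the coefficients, so

$$\mathbb P\{\|g_\Lambda-h\|_1\le\sqrt k/3\}\le e^{-k/4}.$$

With probability at least $0.9$ we have $\|g_\Lambda\|_\circ\le10\,\mathbb E\|g_\Lambda\|_\circ$. If the conclusion failed, we would therefore have $0.9\le2^{k/8}e^{-k/4}$, which is false for all $k\ge1$. □

Set $a_\gamma:=\sup_{f\in\mathcal B}|\hat f(\gamma)|$. Since

$$\hat f(\gamma)\gamma=\int_G\overline{\gamma(t)}f(\cdot+t)\,dt,$$

the function $a_\gamma\gamma$ lies in the $L^1$ closure of $\mathcal B$. If $k$ characters satisfy $a_\gamma\ge a>0$, we apply Lemma 1 to the norm $\|\hat h\|_1/a$ on their span and obtain $a\le Ck^{1/2-\alpha}$. Hence the characters with $a_\gamma>0$ can be listed so that $a_{\gamma_k}\le Ck^{1/2-\alpha}$. We discard all other characters.

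Let $P_M$ be the orthogonal projection onto the first $M$ characters, or onto all of them if there are fewer. Then, for $f\in\mathcal B$,

$$\|f-P_Mf\|_\infty\le\sum_{k>M}a_{\gamma_k}\le CM^{3/2-\alpha},\qquad\|f-P_Mf\|_2\le CM^{1-\alpha}. \tag{3.5}$$

For a finite set $\Omega\subseteq\Gamma$ we define

$$W(\Omega):=\mathbb E\sup_{f\in\mathcal B}\Big|\sum_{\gamma\in\Omega}g_\gamma\hat f(\gamma)\Big|.$$

The next lemma adapts a method of Milman and Pisier [13]. Invariance allows us to remove characters in place of an arbitrary subspace. We need Pisier's theorem [16, c. 2]: if $E$ is a real normed space of dimension $d$, the projection of a function of independent Gaussian variables onto its linear part has norm at most $C\log(d+1)$ on $L^2(E)$.

**Lemma 2.** *For every $n\ge2$ there is a set $\Lambda_n$ of at most $n$ characters such that $W(\Omega)\le Cn^{1/2-\alpha}\log n$ for every finite $\Omega$ disjoint from $\Lambda_n$.*

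**Proof.** We may assume that more than $n$ characters remain. Put $M=\lceil n^{\alpha/(\alpha-3/2)}\rceil$. By (3.5), the characters beyond the first $M$ contribute at most $Cn^{-\alpha}$ to $W(\Omega)$.

We therefore work in the range of $P_M$ and identify functions with their coefficient vectors. Let $\|\cdot\|_\circ$ be the norm whose unit ball is the closure of $P_M\mathcal B$, and let $\|\cdot\|_*$ be its dual. Define

$$F(\lambda):=\mathbb E\|(\lambda_\gamma g_\gamma)\|_\circ,\qquad\rho:=\min\Big\{F(\lambda):0\le\lambda_\gamma\le1,\ \sum_\gamma\lambda_\gamma=n\Big\}.$$

Let $\lambda^*_k$ be the $k$-th largest coordinate of an admissible $\lambda$. The contraction principle, Lemma 1, (3.4) and (3.5) give

$$\lambda_k^*\le CF(\lambda)\,k^{-1/2}(k^{-\alpha}+M^{1-\alpha}).$$

Summing over $k>n/2$ yields $n/2\le CF(\lambda)n^{1/2-\alpha}$. Thus $\rho\ge cn^{1/2+\alpha}$.

Now $F(\lambda)$ is the maximum of $\sum_\gamma\lambda_\gamma\operatorname{Re}\mathbb E\,Y_\gamma\bar g_\gamma$ over the random vectors $Y=Y(g)$ with $\|Y\|_*\le1$ almost surely. These form a weakly compact convex set in $L^2$. By the minimax theorem, a single $Y$ makes this sum at least $\rho$ for all admissible $\lambda$. Taking $\lambda$ to be an indicator function, we see that

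$$\Lambda_n:=\{\gamma:\operatorname{Re}\mathbb E\,Y_\gamma\bar g_\gamma<\rho/n\}$$

has fewer than $n$ elements.

The linear part of $Y$ has the form $Bg+B'\bar g$, where $B_{\gamma\gamma}=\mathbb E\,Y_\gamma\bar g_\gamma$. Pisier's theorem gives $\mathbb E\|Bg+B'\bar g\|_*\le C\log n$.

The diagonal matrices $U=\operatorname{diag}(z\gamma(t))$, with $|z|=1$ and $t\in G$, preserve both $\|\cdot\|_*$ and the law of $g$. So the same bound holds for $U^{-1}BUg+U^{-1}B'\bar U\bar g$. Averaging over $z$ and $t$ removes $B'$ and the off-diagonal part of $B$. Therefore

$$\mathbb E\|(B_{\gamma\gamma}g_\gamma)\|_*\le C\log n.$$

Outside $\Lambda_n$ we have $|B_{\gamma\gamma}|\ge cn^{\alpha-1/2}$, and the contraction principle completes the proof. □

We now choose the Fourier coefficients. Related bounds on coordinate sections of convex bodies appear in [17].

**Lemma 3.** *For every $m\ge2$ there are a set $T$ of at most $m$ characters and numbers $\pi_\gamma\in(0,1]$ such that, for all $f\in\mathcal X$,*

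$$\|\hat f\|_1\le Cm^{1/2-\alpha}\log m\,\|f\|+\sum_{\gamma\in T}\pi_\gamma^{-1}|\hat f(\gamma)|. \tag{3.6}$$

**Proof.** For $m<12$ this follows from $\sum a_\gamma\le C$. Otherwise put $n=\lfloor m/6\rfloor$ and

$$\Omega_j:=\Lambda_{2^jn}\setminus\bigcup_{i<j}\Lambda_{2^in},\qquad j\ge0.$$

Lemma 2, applied to single characters, shows that these sets contain every $\gamma$ with $a_\gamma>0$.

We put all of $\Omega_0$ in $T$, with $\pi_\gamma=1$. For $j\ge1$ we include each $\gamma\in\Omega_j$ independently with probability $\pi_\gamma=2^{-j}j^{-2}$. Let $\delta_\gamma$ indicate inclusion, and set

$$Z_j:=\sup_{f\in\mathcal B}\sum_{\gamma\in\Omega_j}(\pi_\gamma-\delta_\gamma)|\hat f(\gamma)|\ \ge0.$$

Symmetrization and contraction bound $\mathbb EZ_j$ by $C\,\mathbb E\sup_{f\in\mathcal B}\sum_{\gamma\in\Omega_j}g'_\gamma|\hat f(\gamma)|$, where the $g'_\gamma$ are standard real Gaussian variables. Since $\big||x|-|y|\big|\le|x-y|$, Gaussian comparison gives $\mathbb EZ_j\le CW(\Omega_j)$. Hence $Z:=\sum_{j\ge1}2^jj^2Z_j$ satisfies

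$$\mathbb EZ\le C\sum_{j\ge1}2^jj^2(2^jn)^{1/2-\alpha}\log(2^jn)\le Cn^{1/2-\alpha}\log n,$$

because $\alpha>3/2$. Moreover, $\mathbb E|T\setminus\Omega_0|\le n\sum j^{-2}<5n/3$.

By Markov's inequality some outcome has $|T|\le6n$ and $Z\le3\,\mathbb EZ$. For $f\in\mathcal B$ we have $\|\hat f\|_1\le Z+\sum_{\gamma\in T}\pi_\gamma^{-1}|\hat f(\gamma)|$, and (3.6) follows by homogeneity. □

For points $S=(t_j:j\in\mathbb Z_m)$ we write $\|f\|_S^2:=m^{-1}\sum_j|f(t_j)|^2$. We recall the restricted isometry theorem, which originates in [1, 18], in the form of [8, Thm. 12.31]. Given $M\ge2$ characters and $m\ge Cs\log^4M$, there are $m$ points such that

$$\tfrac12\|h\|_2^2\le\|h\|_S^2\le\tfrac32\|h\|_2^2$$

for every linear combination $h$ of at most $s$ of these characters. The following consequence is standard.

**Lemma 4.** *For $M\ge2$ and $m\ge1$ there are $m$ points such that every $h$ in the range of $P_M$ satisfies*

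$$\|h\|_2\le2\|h\|_S+Cm^{-1/2}\log^2M\,\|\hat h\|_1.$$

**Proof.** Take $s=\lfloor cm/\log^4M\rfloor$. If $s=0$, use $\|h\|_2\le\|\hat h\|_1$. Otherwise write $h=h_0+h_1+\cdots$ in groups of $s$ coefficients of decreasing modulus. Then $\sum_{i\ge1}\|h_i\|_2\le\|\hat h\|_1/\sqrt s$, and

$$\|h_0\|_2\le\sqrt2\|h_0\|_S\le\sqrt2\|h\|_S+\sqrt3\sum_{i\ge1}\|h_i\|_2.$$

Adding these bounds proves the result. □

**Theorem 1.** *Let $\mathcal X$ be an invariant space and $\alpha>3/2$. Suppose that $e_n\le A(n+1)^{-\alpha}$ for all $n\ge0$, or that the same bound holds for $c_n(q)$ with some $q\ge1$. Then, for every $m\ge2$,*

$$r_m\le\epsilon_m:=C_\alpha A\,m^{-\alpha}\log^3m.$$

*More precisely, there are $m$ points $S$, a set $T$ of at most $m$ characters and weights $\lambda_\gamma>0$ such that, for all $f\in\mathcal X$,*

$$\|f\|_2\le\epsilon_m\|f\|+2\|f\|_S+\sum_{\gamma\in T}\lambda_\gamma|\hat f(\gamma)|. \tag{3.7}$$

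*The constant $C_\alpha$ depends on neither $G$ nor $\mathcal X$.*

**Proof.** By (2.3) and scaling we may assume (3.4). Let $M=\lceil m^{\alpha/(\alpha-3/2)}\rceil$, so that $\|f-P_Mf\|_\infty\le Cm^{-\alpha}\|f\|$ by (3.5). Lemma 4, applied to $P_Mf$, gives

$$\|f\|_2\le Cm^{-\alpha}\|f\|+2\|f\|_S+Cm^{-1/2}\log^2m\,\|\hat f\|_1.$$

We now insert (3.6). □

Let the *order* of a sequence $x_m$ be the supremum of the $\alpha$ with $x_m=O(m^{-\alpha})$. Since $c_{2m}(q)\le r_m$ for $q\le2$, we obtain the following.

**Corollary 1.** *If $1\le q\le2$ and the order of $c_m(q)$ exceeds $3/2$, then $r_m$ has the same order.*

We remark that (3.7) also covers regularization. Let $L(f)$ be the vector of the chosen observations, and let $D$ be the norm on data vectors given by the last two terms of (3.7). Suppose that $y=L(f)+\xi$ and that $\tilde f$ minimizes $D(y-L(h))+\epsilon_m\|h\|$ over $h\in\mathcal X$. Comparison with $h=f$, followed by (3.7) for $f-\tilde f$, gives

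$$\|f-\tilde f\|_2\le2\epsilon_m\|f\|+2D(\xi).$$

## 4 Learning at slow rates: the threshold

In this section we show that $3/2$ cannot be lowered. The data are exact and the observations are arbitrary. The main difficulty is that a combination of point evaluations may almost coincide with a combination of Fourier coefficients, and their small difference is then observed without error. We handle this by a monotonicity argument which needs no bound on the conditioning of the observations.

We first work on a finite group. Fix an integer $k\ge2$ and let $Q$ be a sufficiently large prime. Constants may now depend on $k$. With $\mathbb F_Q$ the field of $Q$ elements, put

$$H_1=\mathbb F_Q^{2k^2},\quad H_2=\mathbb F_Q^{k^2},\quad H=H_1\times H_2,\quad R=Q^{k^2},\quad m=R^2Q^{-2k}.$$

Thus $|H|=R^3$, and $m$ is slightly less than $|H|^{2/3}$. We write $\mathbb E_t$ for the average over $H_1$.

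We use the standard count of the faces of a hyperplane arrangement: $P$ real linear forms on $\mathbb R^d$ have at most $(2P+1)^d$ sign patterns, zero signs included. The reweighting at the start of the next proof is taken from [4].

**Lemma 5.** *There is a family $\mathcal W$ of at most $\exp(CR\log^2Q)$ nonnegative functions on $H_1$, each with $\mathbb E_t\,\omega^2\le CR\log Q$, which has the following property. If $S'\subseteq H_1$, $|S'|\le R^2/4$, and $T_0$ is a set of at most $R$ characters of $H_1$, then there are $t_0\notin S'$ and $\omega\in\mathcal W$ such that*

$$|p(t_0)|\le\mathbb E_t\,1_{\{t\notin S'\}}\,\omega(t)|p(t)|,\qquad p\in\operatorname{span}T_0. \tag{4.8}$$

**Proof.** Let $V$ be the real span of the real and imaginary parts of the characters in $T_0$, so that $\dim V\le2R$. For $\epsilon>0$ and $v:H_1\to[0,1]$ vanishing on $S'$, put

$$\kappa_v(t):=\max\{q(t)^2:q\in V,\ \mathbb E_t(v+\epsilon)q^2\le1\}.$$

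This is continuous and nonincreasing in $v$, and $\mathbb E_t\,v\kappa_v\le2R$.

Among the $v$ with $v\kappa_v\le8R$ everywhere, choose one of largest mean. At each $t\notin S'$, either $v(t)=1$ or $v(t)\kappa_v(t)=8R$, since otherwise $v(t)$ could be increased. The second case occurs on at most a quarter of $H_1$. Letting $\epsilon\to0$ along a subsequence, we obtain $v$ with

$$\mathbb E_t\,v\ge\tfrac12,\qquad v(t)q(t)^2\le8R\,\mathbb E_t\,vq^2\quad(t\in H_1,\ q\in V). \tag{4.9}$$

Choose a maximal family $(\phi_i)$ in $V$ which is orthonormal for the weight $v$. Put $K(t',t):=\sum_i\phi_i(t')\phi_i(t)$ and $\kappa(t):=K(t,t)$. Then (4.9) gives $v\kappa\le8R$. Moreover, if $v(t')>0$, then

$$p(t')=\mathbb E_t\,v(t)K(t',t)p(t),\qquad p\in\operatorname{span}T_0.$$

We have $\mathbb E_{t'}v(t')K(t',t)^2=\kappa(t)$. Hence there is a $t_0$ with $v(t_0)>0$ for which $\omega_0:=|K(t_0,\cdot)|/\sqrt\kappa$ satisfies $\mathbb E_t\,\omega_0^2\le2$. Here $0/0=0$. Since $v\sqrt\kappa\le\sqrt{v\kappa}\le\sqrt{8R}$, inequality (4.8) holds for every $\omega\ge\sqrt{8R}\,\omega_0$.

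It remains to find such an $\omega$ in a small family. Let $q_1,\dots,q_J$, with $J=\lceil C\log Q\rceil$, be independent standard real Gaussian combinations of the $\phi_i$. By a union bound, with positive probability we have at every $t$

$$\sqrt{\kappa(t)}\le\max_{1\le j\le J}|q_j(t)|\le C_1\sqrt{\kappa(t)\log Q}.$$

Fix such a choice and put $q_0:=C_1\sqrt{8R\log Q}\,K(t_0,\cdot)$. Let $\omega(t)$ be the least nonnegative integer with $|q_0(t)|\le\omega(t)\max_{j\ge1}|q_j(t)|$. Then

$$\sqrt{8R}\,\omega_0\le\omega\le1+C_1\sqrt{8R\log Q}\,\omega_0.$$

This gives $\mathbb E_t\,\omega^2\le CR\log Q$, and so $\omega\le R^2$ for large $Q$.

The function $\omega$ is determined by the signs of $q_0(t)\pm aq_j(t)$, for integers $0\le a\le R^2$. These are at most $Q^C$ linear forms on $V^{J+1}$. As there are at most $Q^{CR}$ choices of $T_0$, the bound on $|\mathcal W|$ follows. □

The next construction starts from a modulated Dirac comb, the extremal function in the uncertainty principle of [7], and corrects it so that all observations vanish.

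**Lemma 6.** *There are finite subsets $\mathcal A_0,\mathcal A_1,\mathcal A_2$ of the unit ball of $L^2(H)$ with*

$$\max_{a\in\mathcal A_j}\|a\|_2^2\,\log(2|\mathcal A_j|)\le C\log^3Q \tag{4.10}$$

*and with the following property. For any set $S$ of at most $m$ points and any set $T$ of at most $m$ characters, the absolutely convex hull of $\mathcal A_0\cup\mathcal A_1\cup\mathcal A_2$ contains an $F$ with $F|_S=0$, $\hat F|_T=0$ and $\|F\|_2\ge1/6$.*

**Proof.** We first normalize $S$ and $T$. A given set of $k+1$ affinely independent points lies in one coset of a random $k^2$-dimensional subspace of $H$ with probability at most $R^{-2k}$. Since $m^{k+1}R^{-2k}=Q^{-2k}<1$, some subspace has no such subset of $S$ in any coset. After a linear change of variables we may therefore assume:

(i) for each $t\in H_1$, the set $\{s:(t,s)\in S\}$ lies in a linear subspace of $H_2$ of dimension at most $k$.

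Identify characters with elements of $H$, and put $T_u:=\{\xi\in H_1:(\xi,u)\in T\}$. After multiplication by a character we may also assume:

(ii) $|T_0|\le R$.

These reductions involve at most $Q^C$ isometries of $L^2(H)$. Including the images of our sets under all of them preserves (4.10). So it suffices to treat pairs $S,T$ which satisfy (i) and (ii).

For each such pair, let $S'$ be the projection of $S$ on $H_1$, and fix $t_0$ and $\omega$ as in Lemma 5. We expand functions as

$$F(t,s)=\sum_{u\in H_2}F_u(t)e^{2\pi i\,u\cdot s/Q}$$

and regard $F(t)=(F_u(t))$ as a vector in $\mathbb C^{H_2}$. On this space we use $\langle z,z'\rangle:=\operatorname{Re}\sum_uz_u\bar z'_u$, with standard basis $(\mathbf e_u)$. The real inner product of $L^2(H)$ is then $(F,F')=\mathbb E_t\langle F(t),F'(t)\rangle$.

Call a $(k+1)$-dimensional subspace $I\subseteq H_2$ *good* if $\sum_{u\in I\setminus\{0\}}|T_u|\le2R$. A nonzero $u$ lies in a random $I$ with probability at most $Q^{k+1}/R$. Since $mQ^{k+1}/R\le R$, at least half of the subspaces are good. For each good $I$ define

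$$N_I(z):=\max\{\langle z,\theta\mathbf e_u\rangle:u\in I,\ \theta\in\{\pm1,\pm i\}\}.$$

Put $b_I(z)=0$ if $N_I(z)=0$. Otherwise let $b_I(z)$ be the first maximizing vector $\theta\mathbf e_u$ in a fixed order which lists $u=0$ last. Let $b(z)$ be the average of $b_I(z)$ over the good $I$. The definition of a maximizer gives

$$\langle z-z',b(z)-b(z')\rangle\ge0,\qquad\langle z,b(z)\rangle\ge|z_0|/\sqrt2. \tag{4.11}$$

Let $\Phi$ be the space of functions $\varphi=\mu-p$, where $\mu$ is supported on $S$ and $\hat p$ is supported on $T$. We seek $F\in\Phi^\perp$. We apply the first inequality in (4.11) for $t\in S'$, and the second for $t\notin S'$, where $\mu(t)=0$. Together with (4.8), this yields

$$\big(\varphi,\ \omega b(\mu)-\omega b(p)\big)\ge|p_0(t_0)|/\sqrt2.$$

The function $\sigma(t,s):=R\,1_{\{t=t_0\}}$ has norm one and satisfies $(\varphi,\sigma)\le|p_0(t_0)|/R$. Therefore

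$$(\varphi,\sigma)\le\frac{\sqrt2}{R}\big(\varphi,\ \omega b(\mu)-\omega b(p)\big). \tag{4.12}$$

We let $\mathcal A_0$, $\mathcal A_1$ and $\mathcal A_2$ consist, respectively, of all the functions

$$\sigma,\qquad\sqrt2R^{-1}\omega\,b(\mu),\qquad\sqrt2R^{-1}\omega\,b_I(p)$$

which arise as $S,T,\mu,p$ and the good subspace $I$ vary. Let us verify (4.10). For $\mathcal A_0$ it is clear.

For $\mathcal A_1$, condition (i) shows that every $I$ contains a nonzero $u$ orthogonal to all $s$ with $(t,s)\in S$. For this $u$ we have $\mu_u(t)=\mu_0(t)$, so $b_I(\mu(t))$ never uses the coordinate $0$. Consequently $b(\mu(t))$ has entries of modulus at most $2Q^{k+1}/R$, and these moduli sum to at most one. Each $a\in\mathcal A_1$ thus satisfies

$$\|a\|_2^2\le CQ^{k+1}R^{-2}\log Q\le Cm^{-1}\log Q.$$

It is determined by $S$, $T$ and the signs of the differences of the forms $\langle\mu(t),\theta\mathbf e_u\rangle$. These are at most $Q^C$ linear forms in at most $2m$ real variables. Hence $|\mathcal A_1|\le Q^{Cm}$.

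Each $a\in\mathcal A_2$ satisfies $\|a\|_2^2\le CR^{-1}\log Q$. It is determined by $\omega\in\mathcal W$, by $I$, by the set $T\cap(H_1\times I)$, which has at most $3R$ elements, and by the signs of at most $Q^C$ linear forms in at most $6R$ real variables. Hence $|\mathcal A_2|\le\exp(CR\log^2Q)$. This proves (4.10).

Finally, put $\mathcal D:=\operatorname{conv}\mathcal A_1-\operatorname{conv}\mathcal A_2$. By (4.12), $(\varphi,\sigma)\le\max_{h\in\mathcal D}(\varphi,h)$ for all $\varphi\in\Phi$. The separation theorem gives an $h\in\mathcal D$ with $\sigma-h\in\Phi^\perp$. For large $Q$ we have $\|h\|_2\le1/2$, so $F:=(\sigma-h)/3$ has the required properties. □

We now pass to the circle. The *Gaussian width* of a set $\mathcal A$ of trigonometric polynomials is $\mathbb E\sup_{a\in\mathcal A}|\sum_\gamma g_\gamma\hat a(\gamma)|$. For a finite set it is at most $C\max\|a\|_2\sqrt{\log(2|\mathcal A|)}$, and orthogonal projections do not increase it.

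We use the theorem of Pajor and Tomczak-Jaegermann [14], see also [16, c. 5]. If $\mathcal A$ has width $w$, there are $n$ continuous functionals on $L^2$ whose common kernel meets the closed absolutely convex hull of $\mathcal A$ in a set of radius at most $Cw/\sqrt n$.

**Theorem 2.** *Let $1<\alpha<3/2$ and $\beta>\frac32(\alpha-\frac12)$. There is an invariant space $\mathcal X\subseteq\mathcal C(\mathbb T)$ with $c_m(2)=O(m^{-\alpha})$ and $r_m\ge m^{-\beta}$ for infinitely many $m$.*

**Proof.** Choose $k$ so large that

$$(3k^2+3k)(\alpha-\tfrac12)+2<(2k^2-2k)\beta, \tag{4.13}$$

and put $d=3k^2$. Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)^d$ with $\|\psi\|_2=1$. For $F\in L^2(H)$ define on $\mathbb T^d$

$$\tilde F(x):=\sum_{a\in\mathbb Z^d}F(a\bmod Q)\,\psi(Qx-a).$$

Then $\|\tilde F\|_2=\|F\|_2$. Each value of $\tilde F$ is a fixed multiple of one value of $F$, and its Fourier coefficient at $\xi\in\mathbb Z^d$ is $\hat F(\xi\bmod Q)\hat\psi(\xi/Q)$.

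Choose an odd integer $P$ between $Q^{1+1/k}$ and $2Q^{1+1/k}$, and set $\zeta:=(1,P,\dots,P^{d-1})$ and $D_Q:=P^d$. For $t\in\mathbb T$ write

$$\tilde F(t\zeta)=JF(t)+J'F(t),$$

where $JF$ collects the terms with $|\xi|_\infty<P/2$. The map $\xi\mapsto\xi\cdot\zeta$ is injective on this box. So $JF$ is a trigonometric polynomial of degree less than $D_Q/2$, and $\|JF\|_2\le\|F\|_2$.

Put $\|h\|_\dagger:=\sum_\nu(1+|\nu|)^2|\hat h(\nu)|$. Outside the box we have $|\xi|_\infty/Q\ge Q^{1/k}/2$, and $\hat\psi$ decays faster than any power. Therefore, for every $a>0$ and uniformly for $\|F\|_2\le1$,

$$\|J'F\|_\dagger=O(Q^{-a}),\qquad\|JF\|_2\ge\|F\|_2-O(Q^{-a}). \tag{4.14}$$

Let $\mathcal E_Q$ consist of all translates of the functions $Ja$, with $a$ in the sets of Lemma 6. Put $w_Q:=D_Q^{1/2-\alpha}Q^{-2}$. As *atoms* we take the elements of $w_Q\mathcal E_Q$, for all large primes $Q$, and the functions $(1+|\nu|)^{-2}e^{2\pi i\nu t}$. Since $\alpha>1$, all atoms have uniform norm at most one.

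Let $\mathcal X$ be the space of sums of atoms with absolutely summable coefficients, normed by the infimum of the $\ell^1$ norms of these coefficients. This is an invariant space.

We first bound $c_m(2)$. Restricting the translations in $\mathcal E_Q$ to $D_Q^2$ equally spaced ones changes each element by at most $C/D_Q$ in $L^2$, within a space of dimension $D_Q$. By (4.10), the width of $\mathcal E_Q$ is therefore at most $C\log^{3/2}Q$. After the frequencies $|\nu|\le n$ are projected away, the set of all atoms has width at most

$$\frac2n+C\sum_{Q:\,D_Q>n}w_Q\log^{3/2}Q\le Cn^{1/2-\alpha}.$$

These $2n+1$ Fourier coefficients, together with $n$ functionals from [14], give $c_{3n+1}(2)\le Cn^{-\alpha}$.

For the lower bound, take $m=Q^{2k^2-2k}$ and any $S\subseteq\mathbb T$, $T\subseteq\mathbb Z$ with at most $m$ elements each. Lemma 6 supplies an $F$, with $1/6\le\|F\|_2\le1$, such that $JF+J'F$ vanishes on $S$ and $\widehat{JF}$ vanishes on $T$. We must correct the small coefficients of $J'F$ on $T$ without changing the values on $S$.

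Put $\Lambda=m^3$. Mollifying, at scale $1/\Lambda$, the indicator of the $2/\Lambda$-neighborhood of $S$ gives a smooth $\chi$ with

$$\chi|_S=1,\qquad|\hat\chi(\nu)|\le Cm\Lambda^{-1}(1+|\nu|/\Lambda)^{-4}.$$

Let $\Pi$ be the projection on the frequencies in $T$. Consider the algebra norm $\|p\|_\Lambda:=\sum_\nu(1+|\nu|/\Lambda)^2|\hat p(\nu)|$. We have

$$\|\chi\|_\Lambda\le Cm,\qquad\|\Pi(\chi p)\|_\Lambda\le C|T|\,m\Lambda^{-1}\|p\|_\Lambda\le\tfrac12\|p\|_\Lambda.$$

Hence the equation $p-\Pi(\chi p)=\Pi J'F$ has a solution in the range of $\Pi$, with $\|p\|_\Lambda\le2\|J'F\|_\dagger$. The function $h:=(1-\chi)p$ vanishes on $S$ and satisfies $\Pi h=\Pi J'F$. By (4.14),

$$\|h\|_\dagger\le Cm\Lambda^2\|J'F\|_\dagger=o(1),$$

uniformly in $S$ and $T$.

Thus $f:=w_Q(JF+J'F-h)$ vanishes on $S$, and $\hat f$ vanishes on $T$. For large $Q$ we have $\|f\|\le2$ and $\|f\|_2\ge w_Q/7$. We conclude that $r_m\ge w_Q/14$, which exceeds $m^{-\beta}$ for large $Q$ by (4.13). □

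## 5 Discussion

We have compared function values and Fourier coefficients with the best linear observations in translation invariant Banach spaces. Each kind alone can lose half a power of $m$ in $L^2$. Together they attain the optimal order whenever it exceeds $3/2$, and this threshold is sharp already on the circle. The learning method is minimal norm interpolation or regularization, so the description of the solutions in [12] applies to it.

Several questions remain. We do not know whether the logarithmic factor in Theorem 1 can be removed. We have not treated $\alpha=3/2$, determined the exact loss below it, or compared the observations for errors in $L^q$ with $q>2$. Finally, our choice of frequencies depends on the space through Lemma 2, and it would be useful to have an efficient procedure which computes it from the norm.
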